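\documentclass[12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Three pulses determine the phase response of a generic analytic oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase response function (PRF) of order $n$ gives the phase shift of an oscillator at the end of a train of $n$ pulses. When the pulses are strong, each order seems to call for new experiments. We prove that the hierarchy closes at the third order. Among analytic oscillators whose impact and sensitivity functions do not vanish identically, the exact phase shifts caused by one, two and three identical pulses determine the dimension and, up to a change of variables near the limit cycle, the dynamics and the action of the pulse. Hence they determine the PRF of every order for pulses of any frequency, subject to a connectedness condition if a pulse can throw the system out of its basin. The number three depends neither on the dimension nor on the pulse strength, and in this class two pulses never suffice. The nonvanishing condition is generic. Without it, the sharp number of pulses in dimension $d$ is $2d-1$. If the pulse strength can be varied, then under one more rank condition pairs of pulses determine the response to every input that keeps the system in its basin. For planar oscillators with additive pulses, the nonvanishing and rank conditions hold except at isolated strengths.
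\end{abstract}
\maketitle

The rhythms of neurons, heart cells and circadian clocks are often studied without access to their equations or to most of their variables. What can be measured is the lasting phase shift left by a stimulus \cite{Winfree}. For one pulse this gives the phase response curve (PRC) $Z(\varphi)$. The PRC also predicts the effect of a train, provided that every pulse finds the system close to its limit cycle.

To treat other trains, Klinshov, Yanchuk, Stephan and Nekorkin \cite{KYSN} introduced the phase response function (PRF) $Z_n(\varphi_1,\dots,\varphi_n)$. It is the shift caused by the last of $n$ pulses that arrive at the given phases. Measuring $Z_n$ takes an $n$-parameter family of experiments, so much depends on whether the low orders control the high ones. Two reasons to expect this were given in \cite{KYSN}. One is that old pulses are forgotten. The other is the formula
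\begin{equation}
Z_n\approx Z(\varphi_n)+\varepsilon^2F(\varphi_n)\sum_{k<n}G(\varphi_k)\,\mu^{\varphi_n-\varphi_k},\label{eq:weak}
\end{equation}
in which the multiplier $\mu$, the sensitivity function $F$ and the impact function $G$ can be found from pairs of pulses. However, (\ref{eq:weak}) is derived for planar systems and to second order in the pulse strength $\varepsilon$, and an example below shows that strong pulses need not be forgotten. It is therefore unclear whether any finite order carries the full information. If one does, it might be expected to grow with the number of hidden variables.

Here we prove that for a generic analytic oscillator this order is three, in every dimension and for pulses of any strength. The phase shifts caused by at most three pulses determine the response to longer trains, and also the oscillator itself up to a change of variables. The results concern exact data and deterministic systems of finite dimension.

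Related questions have been studied from two sides. In oscillator theory, Krishnan, Bazhenov and Pikovsky \cite{KBP} found the leading two-pulse correction to the PRC and proposed it as a diagnostic of models. Phase-amplitude coordinates \cite{CGH,WM,KR} describe the response away from the cycle when the equations are known. Reduced models in such coordinates have been inferred from recorded signals, to first order in \cite{CMR} and order by order in \cite{Wilson}. In systems theory, a minimal analytic system is determined by its responses to all inputs \cite{Sussmann}. For automata and polynomial systems, finite experiments suffice, with a length that grows with the size of the system \cite{Moore,Sontag}. The result closest to ours is that of Sontag, Wang and Megretski \cite{SWM}: a generic \emph{bilinear} system is identified by single pulses of variable width if its output is recorded continuously. Recent one-experiment theorems \cite{BHOT} likewise concern models with finitely many unknown coefficients.

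In our setting both the vector field and the action of the pulse are unknown analytic functions, and an experiment returns just one number. To our knowledge, no bound on the number of pulses that is independent of the dimension was known for this problem.

We first define the multi-pulse response and state the three-pulse theorem. Next we show that it is sharp and give a reconstruction formula. We then allow pulses of variable strength, and finally check the assumptions for several classes of models. The proofs are in the Supplementary materials.

\medskip

Consider a real-analytic system $\dot x=f(x)$ with flow $\Phi^t$ on an open set $X\subset\mathbb R^d$, $d\ge2$. Let $\Gamma$ be a limit cycle whose $m=d-1$ nontrivial multipliers $\mu_1,\dots,\mu_m$ lie inside the unit circle. We take the period as the unit of time and fix a point of zero phase. The asymptotic phase $\Theta$ is then an analytic map from the basin $B$ of $\Gamma$ to $\mathbb T=\mathbb R/\mathbb Z$, with $\Theta(\Phi^tx)=\Theta(x)+t$ \cite{Guckenheimer,CFL}. Its level sets are the isochrons. The point of $\Gamma$ with phase $\varphi$ is denoted by $\gamma(\varphi)$.

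A \emph{pulse} is an analytic map $K:D\to B$, where $D$ is open and $\Gamma\subset D\subset B$. It may be an instant jump or the net effect of a waveform, and it need not be small or invertible. The set $B\setminus D$ stands for the states that the pulse throws out of the basin. We call $\Sigma=(f,K)$ an \emph{oscillator}, and mark the objects of a second oscillator by tildes.

A train $\mathbf t=(\varphi,t_1,\dots,t_{n-1})$ is given by the phase of its first pulse and the intervals $t_k>0$. The states just after the pulses and the final phase are
\begin{equation}
x_1=K\gamma(\varphi),\qquad x_{k+1}=K\Phi^{t_k}x_k,\qquad R_n(\mathbf t)=\Theta(x_n).
\end{equation}
The functions $R_1,\dots,R_n$ carry the same information as $Z_1,\dots,Z_n$, because $\varphi_{k+1}=\varphi_k+Z_k+t_k$ and $R_k=\varphi_k+Z_k$ modulo one.

A train is \emph{admissible} if all $x_k$ are defined. This is so for \emph{sparse} trains, whose intervals all exceed a sufficiently large constant. We compare oscillators in two ways.
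\begin{itemize}
\item They \emph{agree to order $n$} if $R_k=\tilde R_k$ on sparse trains for all $k\le n$.
\item They are \emph{equivalent} if, for every $n$, $R_n=\tilde R_n$ on each train that can be deformed into a sparse one through trains admissible for both.
\end{itemize}
When $D=B$ and $\tilde D=\tilde B$, equivalence covers every train, however short its intervals.

Our assumptions extend the conditions $F\not\equiv0$ and $G\not\equiv0$ in (\ref{eq:weak}) to strong pulses and to any dimension. A \emph{mode} is a complex eigenvector $v$ of $D\Phi^1(\gamma(0))$ with eigenvalue different from one. An \emph{eigenfunction} is a nonzero analytic function $\psi:B\to\mathbb C$ with $\psi\circ\Phi^t=e^{\lambda t}\psi$ for some $\lambda$. Their sensitivity and impact functions are
\begin{equation}
F_v(t)=d(\Theta\circ K\circ\Phi^t)(\gamma(0))\,v,\qquad G_\psi(\varphi)=\psi(K\gamma(\varphi)).
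\end{equation}
We use the following two conditions.
\begin{itemize}
\item[(F)] No mode has $F_v\equiv0$.
\item[(G)] No eigenfunction has $G_\psi\equiv0$.
\end{itemize}
Call the multipliers \emph{independent} if $\mu^\alpha=\prod_j\mu_j^{\alpha_j}\ne1$ for all nonzero $\alpha\in\mathbb Z^m$. In that case there are amplitude (isostable) coordinates $\psi_1,\dots,\psi_m$, which are eigenfunctions with $e^{\lambda_j}=\mu_j$. Condition (G) then concerns only the $m$ functions $G_j=G_{\psi_j}$; see Lemma~\ref{lem:eig}.

\begin{theorem}\label{thm:three}
Let $\Sigma$ satisfy (F) and (G), and let $\tilde\Sigma$ agree with it to order three. Suppose that $\tilde d\le d$ or that $\tilde\Sigma$ satisfies (G).

(a) The two oscillators are equivalent.

(b) If $\tilde\Sigma$ also satisfies (F), then $\tilde d=d$, and there is an analytic diffeomorphism $\pi$ between neighborhoods of the cycles such that
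\begin{equation}
\Theta\circ\pi=\tilde\Theta,\qquad D\pi\,\tilde f=f\circ\pi,\qquad \pi\,\tilde\Phi^t\tilde K=\Phi^tK\pi\quad\text{for large }t.\label{eq:conj}
\end{equation}
If, in addition, neither $B\setminus D$ nor $\tilde B\setminus\tilde D$ disconnects any connected open set, then $R_n=\tilde R_n$ on all trains admissible for both.
\end{theorem}

The last assumption holds, for instance, when only isolated states are thrown out of the basin, as for the Van der Pol oscillator with additive pulses.

The three pulses have different roles. The first prepares a state, the second acts on it, and the third reads the result. This division is familiar from the testing of automata \cite{Chow}, but there preparation and reading take long input words. Here each takes one pulse. For reading, it is enough to vary the delay of the last pulse. Preparation is less obvious, since the states reached by one pulse form only a two-dimensional surface. However, this surface winds infinitely often around the cycle as it approaches it. We show that under (G) no nonzero analytic function vanishes on it, whatever the dimension.

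The next result shows that the number three cannot be lowered, and describes what happens without the assumptions.

\begin{theorem}\label{thm:sharp}
(a) If $\Sigma$ satisfies (F) and (G), then some oscillator with the same $f$ also satisfies (F) and (G) and agrees with $\Sigma$ to order two, but not to order three.

(b) Let $\Sigma$ satisfy (F), and let an eigenfunction with $G_\psi\equiv0$ be nonzero after some sparse train. Then some oscillator with the same $f$ agrees with $\Sigma$ to order three and is not equivalent to it.

(c) Any two oscillators that agree to order $d+\tilde d-1$ are equivalent. For every $d\ge2$ there are two oscillators of dimension $d$ that agree to order $2d-2$, but not to order $2d-1$.
\end{theorem}

Pairs of pulses cannot even tell whether the memory fades. Consider the system on the cylinder
\[
\dot\varphi=1,\qquad\dot\rho=-\rho,\qquad K(\varphi,\rho)=(\varphi+\rho\sin2\pi\varphi,\ 1-a\rho).
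\]
It satisfies (F) and (G), and $R_1,R_2$ do not depend on $a$. For $a=0$ every pulse erases the amplitude. For $a=e$, pulses at the phases $0,1,\dots,n-2$ leave the amplitudes $1,0,1,0,\dots$ A last pulse at the phase $n-3/4$ then causes the shift $e^{-5/4}$ if $n$ is even and no shift if $n$ is odd. No fixed number of recent pulses predicts this response, although Theorem~\ref{thm:three} applies.

For independent multipliers the reconstruction is explicit, and it does not rely on analyticity. Put $\varphi=\Theta(x)$ and $\rho=(\psi_1(x),\dots,\psi_m(x))$, and write the Taylor series of the pulse as
\begin{equation}
\Theta(Kx)\sim R_1(\varphi)+\sum_{\alpha\ne0}F_\alpha(\varphi)\rho^\alpha,\qquad
\psi_j(Kx)\sim\sum_{\alpha}G_{j\alpha}(\varphi)\rho^\alpha,\label{eq:taylor}
\end{equation}
where $\alpha\in\mathbb Z_{\ge0}^m$. Let $F_j$ be the coefficient of $\rho_j$ in the first series, and let $q=\max_j|\mu_j|$.

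\begin{theorem}\label{thm:rec}
Let $f$ and $K$ be of class $C^\infty$, with independent multipliers. Suppose that no $F_j$ vanishes identically and that all $G_j$ are nonzero at some common phase. Then $R_1,R_2,R_3$ determine the multipliers and, once the $\psi_j$ are normalized, all the functions $F_\alpha$ and $G_{j\alpha}$. For each $N$, the recursion that starts from $\rho_1=0$ and reads
\begin{equation}
\begin{split}
Z_k&=Z(\varphi_k)+\mathrm{Re}\sum_{1\le|\alpha|\le N}F_\alpha(\varphi_k)\rho_k^\alpha,\\
\rho_{k+1,j}&=e^{\lambda_j(\varphi_{k+1}-\varphi_k-Z_k)}\sum_{|\alpha|\le N}G_{j\alpha}(\varphi_k)\rho_k^\alpha
\end{split}\label{eq:rec}
\end{equation}
gives $Z_n$ with error at most $C_Nq^{(N+1)\tau}$ for all trains whose intervals are at least $\tau\ge\tau_N$. The constants $C_N$ and $\tau_N$ do not depend on $n$.
\end{theorem}

In (\ref{eq:rec}), $\rho_k$ is the vector of amplitudes before the $k$th pulse. The case $N=0$ is the PRC model. Like (\ref{eq:weak}), the recursion uses only functions of one variable, but it involves no expansion in the pulse strength.

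Suppose now that the strength of the pulses can be varied. Consider
\begin{equation}
\dot x=f(x)+p(t)\,b(x)\label{eq:input}
\end{equation}
with an analytic vector field $b$. An impulse of strength $\varepsilon$ acts by the time-$\varepsilon$ map $K_\varepsilon$ of $b$. We call the strength admissible if $K_\varepsilon(\Gamma)\subset B$. With $L_b$ denoting the derivative along $b$, we need one more condition.
\begin{itemize}
\item[(H)] The differentials of $\Theta,L_b\Theta,\dots,L_b^{m}\Theta$ are linearly independent at some point of $B$.
\end{itemize}

\begin{theorem}\label{thm:two}
Let two systems (\ref{eq:input}) satisfy (F) and (G) at an admissible strength $\varepsilon_0$, and let the first satisfy (H). Suppose that they have the same $R_1$ at $\varepsilon_0$, and the same $R_2$ for sparse pairs with strengths $(\varepsilon_0,\varepsilon)$, for all $\varepsilon$ near $\varepsilon_0$. Then an analytic diffeomorphism between neighborhoods of the cycles carries $\tilde f,\tilde b,\tilde\Theta$ to $f,b,\Theta$. For every bounded measurable input $p(t)$, solutions that start on the cycles with equal phases keep equal phases as long as both remain in their basins.
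\end{theorem}

It remains to see how restrictive the assumptions are. Let $\mathcal P$ be any Banach space of real-analytic functions on $X$ that contains the polynomials and embeds continuously in $C^\infty(X)$. We say that a property holds for \emph{generic small} $\eta$ if it holds on a residual subset of a neighborhood of zero.

The variational equation of (\ref{eq:input}) is \emph{controllable} if the vectors $D\Phi^t(\gamma(0))^{-1}b(\gamma(t))$, $0\le t\le1$, span $\mathbb R^d$. Let $\Omega$ be the connected component of $\{(\varphi,\varepsilon):K_\varepsilon\gamma(\varphi)\in B\}$ that contains the circle $\varepsilon=0$.

\begin{theorem}\label{thm:gen}
(a) For every oscillator $(f,K)$ and generic small $\eta\in\mathcal P^d$, the oscillator $(f,K+\eta)$ satisfies (F) and (G).

(b) Every planar system (\ref{eq:input}) with constant $b\ne0$ satisfies (H). It satisfies (F) and (G) at all admissible strengths except isolated ones.

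(c) Let the variational equation of (\ref{eq:input}) be controllable. For generic small $\eta\in\mathcal P$, the system with $f$ replaced by $f+\eta b$ has independent multipliers and satisfies (H). It satisfies (F) and (G) at all strengths with $\mathbb T\times\{\varepsilon\}\subset\Omega$ except isolated ones.
\end{theorem}

Part (a) allows resonant and multiple multipliers. Part (b) covers the Van der Pol, FitzHugh--Nagumo and Morris--Lecar models of \cite{KYSN} whenever they have an exponentially stable cycle. Part (c) includes strong (type~0) resetting if the pulse leaves the basin only at isolated points $(\varphi,\varepsilon)$.

As a last application, consider neuron models
\begin{equation}
\dot V=I(V,w)+p(t),\qquad \dot w_i=a_i(V)-r_i(V)w_i,\quad i=1,\dots,m,\label{eq:neuron}
\end{equation}
with an analytic current $I$. Assume that the $2m$ rate functions are meromorphic in $\mathbb C$ without real poles, are linearly independent, and are not all entire. The Hodgkin--Huxley and Morris--Lecar kinetics have these properties.

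\begin{corollary}
Two such models that satisfy the hypotheses of Theorem~\ref{thm:two} coincide near their cycles up to a shift of $V$, a permutation of the gates and an affine change of each gate. For $m=1$, conditions (F), (G) and (H) hold at all but isolated admissible strengths. For any $m$, if the averages of $r_1(V),\dots,r_m(V)$ over the cycle are distinct, these conditions hold as in Theorem~\ref{thm:gen}(c) after a generic small change of $I$ alone.
\end{corollary}

In summary, for a generic analytic oscillator the PRF of order three is a complete description, and it can be obtained without observing any variable other than the phase. We have not estimated the effect of measurement errors. The protocol behind Theorem~\ref{thm:rec} separates decaying exponentials, so we expect fast modes and high degrees to be hard to recover in practice. How much accuracy is gained by a fourth pulse, and whether three pulses suffice for delay equations, remain open.

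\part*{Supplementary materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The states prepared by one pulse}

For any compact neighborhood $U\subset D$ of $\Gamma$, the set $\Phi^tK(U)$ lies in the interior of $U$ for all large $t$. Hence a sparse train has its states in $U$ before each pulse and in the compact set $K(U)\subset B$ after it. The function $R_n$ is analytic on the open set of admissible trains. So two oscillators are equivalent as soon as they agree to every order.

Let $W$ be the local isochron at $\gamma(0)$, with analytic coordinates $z$ centered there, and let $P=\Phi^1|_W$. For a suitable norm on $\mathbb C^m$ and some $\kappa<1$, the map $P$ is holomorphic on a small ball and satisfies $|P(z)|\le\kappa|z|$ there. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on this ball. The operator $Cu=u\circ P$ is compact on $\mathcal H$ by Montel's theorem.

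Put $\sigma=\min_j|\mu_j|>0$. Let $\mathcal E_N$ be the spectral subspace of $C$ for the eigenvalues of modulus at least $\sigma^N$; it has finite dimension. On Taylor polynomials of degree at most $N$, $C$ induces an operator with the eigenvalues $\mu^\alpha$, $|\alpha|\le N$, all of modulus at least $\sigma^N$. Therefore the complementary spectral subspace has zero Taylor polynomials, and $\mathcal E_N$ maps onto all of them. It follows that each $\mu_j$ is an eigenvalue of $C$, and that
\begin{equation}
\dim\mathcal E_N\ge\binom{N+m}{m}.\label{eq:dim}
\end{equation}

\begin{lemma}\label{lem:eig}
Restriction to $W$ identifies the eigenfunctions with exponent $\lambda$ with the eigenvectors of $C$ for the eigenvalue $e^\lambda$. Thus there are countably many exponents, each with a finite-dimensional eigenspace. If the multipliers are independent, the eigenfunctions $\psi_j$ with $e^{\lambda_j}=\mu_j$ have independent differentials on $W$ at $\gamma(0)$, and every eigenfunction has the form $c\,e^{2\pi il\Theta}\prod_j\psi_j^{\alpha_j}$.
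\end{lemma}

\begin{proof}
A germ $u$ with $u\circ P=e^\lambda u$ extends to an element of $\mathcal H$ by $u=e^{-k\lambda}u\circ P^k$. Conversely, an eigenvector $u$ defines the eigenfunction $\psi(x)=e^{-\lambda t}u(\Phi^tx)$, where $t$ is any large time with $\Theta(x)+t=0$.

The lowest homogeneous Taylor term of $u$ is an eigenvector of $DP(0)$ acting on polynomials. For independent multipliers the numbers $\mu^\alpha$ are distinct, so $e^\lambda$ determines this term up to a factor. Hence the eigenspaces of $C$ are one-dimensional, the lowest terms of the $\psi_j$ are independent linear forms, and the products of the $\psi_j$ give all eigenvectors.
\end{proof}

Let $\hat R$ be a continuous real lift of $R_1$ on $[0,1]$. For a large integer $k_0$, the points $z(\varphi)=\Phi^{k_0-\hat R(\varphi)}x_1(\varphi)$, $0\le\varphi\le1$, lie in our ball in $W$.

\begin{lemma}\label{lem:uniq}
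Assume (G).

(i) If $u\in\mathcal H$ vanishes at $P^kz(\varphi)$ for all $k\ge0$ and all $\varphi$, then $u=0$.

(ii) If a function is analytic on a connected neighborhood of $\Gamma$ and vanishes at $\Phi^tx_1(\varphi)$ for all $\varphi$ and all $t\ge t_0$, then it vanishes identically.
\end{lemma}

\begin{proof}
(i) Such functions form a closed $C$-invariant subspace $\mathcal I$. Suppose that $u\in\mathcal I$ is nonzero, with lowest Taylor term $u_N$ of degree $N$. The lowest term of $C^ku$ is $u_N\circ DP(0)^k$. By Cauchy's estimates,
\[
\|C^ku\|\ge c\,\|DP(0)^{-1}\|^{-Nk}\qquad\text{with }c>0.
\]
So the compact operator $C|_{\mathcal I}$ has positive spectral radius, and therefore an eigenvector. The corresponding eigenfunction vanishes at every $z(\varphi)$, hence at every $x_1(\varphi)$. This contradicts (G).

(ii) Let $u$ be the function and let $0\le s\le1$. For large $l$, part (i) applies to $u\circ\Phi^s\circ P^l$. Thus $u$ vanishes near $\gamma(s)$ on the isochron through that point. This holds for all $s$, so every Taylor coefficient of $u$ along $\Gamma$ is zero.
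\end{proof}

For independent multipliers, part (i) reduces to the familiar argument that an orbit near a nonresonant fixed point lies in no proper analytic subset; compare \cite{ABR}.

\section{The proof of the three-pulse theorem}\label{sec:three}

We begin with the reading of the state. The next lemma is an observability embedding in the spirit of \cite{Aeyels,Takens}.

\begin{lemma}\label{lem:read}
Assume (F). For every $\tau\ge0$ there are delays $s_1,\dots,s_l\ge\tau$ such that
\[
E(x)=\bigl(\Theta(x),\,\Theta(K\Phi^{s_1}x),\dots,\Theta(K\Phi^{s_l}x)\bigr)\in\mathbb T^{l+1}
\]
embeds a neighborhood of $\Gamma$. There is an analytic map $L$, defined on a neighborhood of $E(\Gamma)$ in $\mathbb T^{l+1}$, with $L\circ E=\mathrm{id}$ near $\Gamma$.
\end{lemma}

\begin{proof}
At a point of $\Gamma$, consider the complex vectors annihilated by $d\Theta$ and by all $d(\Theta\circ K\circ\Phi^s)$, $s\ge\tau$. They form a subspace invariant under $D\Phi^1$. If it were nonzero, it would contain an eigenvector. The eigenvalue is not one, because $d\Theta(f)=1$. Transporting this vector to $\gamma(0)$ gives a mode $v$ with $F_v(t)=0$ for large $t$. Since $F_v(t+1)=\mu F_v(t)$, this contradicts (F).

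By compactness, finitely many delays make $E$ an immersion along $\Gamma$. It is injective on $\Gamma$, so it embeds a neighborhood. Let $L$ be the nearest-point projection onto the image, followed by $E^{-1}$.
\end{proof}

Let $\Sigma$ satisfy (F), and let $\tilde\Sigma$ agree with it at least to order two. Define $\tilde E$ with the same large delays. Since $R_1=\tilde R_1$, we have $\tilde E\tilde\gamma=E\gamma$. Hence
\[
\pi=L\circ\tilde E
\]
is analytic near $\tilde\Gamma$, and $\pi\tilde\gamma=\gamma$. The components of $E(\Phi^tx_n(\mathbf t))$ are $R_n(\mathbf t)+t$ and $R_{n+1}(\mathbf t,t+s_i)$. Consequently, agreement to order $n+1$ gives
\begin{equation}
\pi\bigl(\tilde\Phi^t\tilde x_n(\mathbf t)\bigr)=\Phi^tx_n(\mathbf t)\label{eq:match}
\end{equation}
for all sparse $\mathbf t$ and all $t\ge t_0$, with $t_0$ independent of $\mathbf t$.

\begin{lemma}\label{lem:dim}
Let $\Sigma$ satisfy (F) and (G), and let $\tilde\Sigma$ agree with it to order two. Then $\tilde d\ge d$. If $\tilde d=d$, then $\tilde\Sigma$ satisfies (G).
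\end{lemma}

\begin{proof}
Restrict $\pi$ to $\tilde W$ and project onto $W$ along the flow. By (\ref{eq:match}) with $n=1$, this gives an analytic germ $\pi_0:\tilde W\to W$ with $\pi_0(\tilde P^k\tilde z(\varphi))=P^kz(\varphi)$ for large $k$.

Let $\mathcal O$ be the ring of convergent complex power series on $\tilde W$, and $\mathfrak m$ its maximal ideal. If (G) fails for $\tilde\Sigma$, let $\chi\ne0$ be the restriction to $\tilde W$ of an eigenfunction with zero impact function. Otherwise put $\chi=0$. Choose an integer $c$ with $\tilde\kappa^c<\sigma$. We claim that for $N\ge1$ the linear map
\[
\mathcal E_N\to\mathcal O/(\chi\mathcal O+\mathfrak m^{cN}),\qquad u\mapsto u\circ\pi_0,
\]
is injective.

Let $u$ be in the kernel. Since $\chi$ vanishes at $\tilde P^k\tilde z(\varphi)$, we get $u(P^kz(\varphi))=O(\tilde\kappa^{cNk})$. On the other hand, this sequence equals $(C^ku)(z(\varphi))$. It is thus a finite linear combination of terms $k^j\nu^k$ with $|\nu|\ge\sigma^N>\tilde\kappa^{cN}$. Such a combination decays so fast only if it is zero for all $k$. Lemma~\ref{lem:uniq}(i) gives $u=0$, which proves the claim.

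The target space has dimension $O(N^{\tilde m})$, and $O(N^{\tilde m-1})$ if $\chi\ne0$. Comparison with (\ref{eq:dim}) as $N\to\infty$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:dim}, $\tilde\Sigma$ satisfies (G) in either case.

(a) By (\ref{eq:match}) with $n=1$, the first two identities in (\ref{eq:conj}) hold at the states $\tilde y=\tilde\Phi^s\tilde x_1(\varphi)$ with large $s$. Using also $n=2$, we find for $t\ge t_0$
\[
\pi\tilde\Phi^t\tilde K\tilde y=\pi\tilde\Phi^t\tilde x_2(\varphi,s)=\Phi^tx_2(\varphi,s)=\Phi^tK\pi\tilde y .
\]
Lemma~\ref{lem:uniq}(ii) extends all three identities to a connected neighborhood of $\tilde\Gamma$ that does not depend on $t$. For sufficiently sparse trains, the states of $\tilde\Sigma$ before the pulses stay in this neighborhood. By induction, $\pi$ maps them to the corresponding states of $\Sigma$. Since $\pi$ preserves the phase, the oscillators agree to every order.

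(b) Exchanging the two oscillators gives a map $\tilde\pi$ in the opposite direction. By (\ref{eq:match}) with $n=1$ and Lemma~\ref{lem:uniq}(ii), both $\tilde\pi\pi$ and $\pi\tilde\pi$ are the identity near the cycles. So $\pi$ is a diffeomorphism.

For the last assertion, put
\begin{equation}
\mathcal R=\{(x,\tilde x)\in B\times\tilde B:\ \Phi^tx=\pi\tilde\Phi^t\tilde x\ \text{ for all large }t\}.\label{eq:rel}
\end{equation}
The flows are injective and $\pi$ conjugates them, so locally in $B\times\tilde B$ it suffices to impose the equation for one large $t$. Hence $\mathcal R$ is a closed analytic submanifold, and its two projections are diffeomorphisms onto open sets. It is connected, since each of its points flows into the graph of $\pi$. The two phases are equal on $\mathcal R$.

Under the additional assumption, $\mathcal R\cap(D\times\tilde D)$ is connected. By (\ref{eq:conj}), the analytic map $(K,\tilde K)$ sends an open part of this set into $\mathcal R$, and therefore sends all of it into $\mathcal R$. Thus the pair of states stays in $\mathcal R$ along every train admissible for both oscillators.
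\end{proof}

Note that only the third identity in (\ref{eq:conj}) used $R_3$.

\section{The sharpness of the number of pulses}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) and (b)]
In (a), take an eigenfunction $\psi$ with $e^\lambda=\mu_1$. In (b), take the given one. In both cases $\psi$ vanishes on $\Gamma$. Let $n$ be the least number such that $\psi(x_n)\ne0$ for some sparse train. Then $n=1$ in (a), and $n\ge2$ in (b). Extend such a train by one pulse, and let $x_{n+1}$ be its final state.

Choose a constant vector $v$ not parallel to $f(x_{n+1})$. The analytic field $v-d\Theta(v)f$ is tangent to the isochrons and is nonzero at $x_{n+1}$. Multiply it by a positive analytic function so small that the product $Y$ is complete on $B$. This is possible because every positive continuous function on $B$ has a positive analytic minorant \cite{Whitney}. Let $Y^s$ be the flow of $Y$, and define
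\[
\tilde K(x)=Y^{\delta|\psi(x)|^2}(Kx).
\]
Then $\Theta\circ\tilde K=\Theta\circ K$, and $\tilde K=K$ where $\psi=0$. In particular, the sensitivity and impact functions are unchanged.

On sparse trains, $\psi$ vanishes just before each of the first $n$ pulses. So $\tilde x_k=x_k$ for $k\le n$, and $\tilde R_k=R_k$ for $k\le n+1$. For the chosen train and small $\delta>0$, the states $\tilde x_{n+1}$ and $x_{n+1}$ are different and have the same phase. By Lemma~\ref{lem:read}, one more pulse at a suitable large delay distinguishes them. Thus $\tilde R_{n+2}\ne R_{n+2}$, and by analyticity these functions differ on arbitrarily sparse trains.
\end{proof}

Part (c) adapts the dimension argument of algebraic realization theory \cite{Sontag}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Put $k=m+\tilde m$, so that the oscillators agree to order $k+1$. The manifold
\[
M=\{(x,\tilde x)\in B\times\tilde B:\Theta(x)=\tilde\Theta(\tilde x)\}
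\]
carries the product flow $\Psi^t$, which has a stable cycle $\Gamma_M$ of codimension $k$. Near $\Gamma_M$, let $\Delta$ be the real lift of $\Theta(Kx)-\tilde\Theta(\tilde K\tilde x)$ that vanishes on $\Gamma_M$. Then
\[
J(x,\tilde x)=(Kx,\ \tilde\Phi^{\Delta(x,\tilde x)}\tilde K\tilde x)
\]
is a pulse on $M$. Fix a large $\tau$, and let $\xi_n(\mathbf t)$ be the state produced by $n$ such pulses with intervals greater than $\tau$. Let $\xi_0$ run over $\Gamma_M$.

Let $\mathcal A$ be the ring of germs of real-analytic functions along $\Gamma_M$. Let $I_n$ be the ideal of those $u$ for which $u(\Psi^t\xi_n(\mathbf t))=0$ for all $\mathbf t$ and all $t\ge t_u$. This expression is analytic in $(\mathbf t,t)$ on a connected set, so $I_n$ is prime. Letting the time after the first pulse tend to infinity shows that $I_{n+1}\subset I_n$.

The ring of analytic germs along a compact semianalytic set is Noetherian \cite{Frisch}. The ideal $I_0$ is generated by $k$ transversal coordinates, since a closed curve in Euclidean space has a trivial normal bundle. By Krull's height theorem, a chain of primes descending from $I_0$ has at most $k$ strict inclusions. Hence $I_n=I_{n+1}$ for some $n\le k$.

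This equality propagates. If $u\in I_{n+1}$ and $t$ is large, then $u\circ\Psi^t\circ J$ belongs to $I_n=I_{n+1}$. So it vanishes at $\Psi^s\xi_{n+1}$ for large $s$, and by analyticity for all $s>\tau$. This says that $u\in I_{n+2}$. We conclude that $I_k\subset I_n$ for every $n$.

Agreement to order $k+1$ gives $\xi_j=(x_j,\tilde x_j)$ for $j\le k+1$, and $\Delta\in I_k$. Therefore $\Delta$ lies in every $I_n$, and so it vanishes before each pulse of each sparse train. The oscillators thus agree to every order.

For the lower bound, take $\dot\varphi=1$, $\dot\rho=-\rho$ on $\mathbb T\times\mathbb R^m$, which is analytically diffeomorphic to an open subset of $\mathbb R^d$. Let
\[
K(\varphi,\rho)=(\varphi+\rho_m;\ 1+a\rho_m,\ \rho_1,\dots,\rho_{m-1}).
\]
The coordinate $\rho_m$ first becomes nonzero after pulse $m$. So the parameter $a$ first enters $\rho_1$ at pulse $m+1$, reaches $\rho_m$ at pulse $2m$, and changes the phase at pulse $2m+1=2d-1$. The values $a=0$ and $a=1$ give the required pair.
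\end{proof}

\section{The reconstruction protocol}

We prove Theorem~\ref{thm:rec}. Independent multipliers are distinct and nonresonant, so $P$ has a $C^\infty$ linearization by Sternberg's theorem; see \cite{KR}. Its coordinates extend by the flow to the functions $\psi_j$, for any choice of the logarithms $\lambda_j$. The expansions (\ref{eq:taylor}) then hold by Taylor's theorem, uniformly in $\varphi$.

\emph{Pairs of pulses.} Fix $\varphi$ and $t$, and put $\theta=R_1(\varphi)+t$. As the integer $k$ tends to infinity,
\begin{equation}
R_2(\varphi,t+k)-R_1(\theta)\sim\sum_{\alpha\ne0}F_\alpha(\theta)\,G(\varphi)^\alpha\,e^{(\alpha\cdot\lambda)t}\,(\mu^\alpha)^k,\label{eq:pairs}
\end{equation}
where $G=(G_1,\dots,G_m)$. The bases $\mu^\alpha$ are distinct, and only finitely many exceed any positive bound in modulus. Hence the left side determines the bases that occur and their coefficients.

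As $\varphi$ and $t$ vary, every $\mu_j$ occurs. By independence, the $\mu_j$ are exactly those occurring bases that are not products of two or more occurring bases. The coefficients of $\mu_j^k$ show where $G_j\ne0$. Choose a phase $\varphi_*$ at which all $G_j$ are nonzero, and normalize $\psi_j$ by $G_j(\varphi_*)=1$. Then (\ref{eq:pairs}) at $\varphi=\varphi_*$ gives every $F_\alpha(\theta)$.

\emph{Triples of pulses.} Put $g_j(t)=\psi_j(x_2(\varphi_*,t))$ and $\theta'=R_2(\varphi_*,t)+s$. In the expansion of $R_3(\varphi_*,t,s+k)-R_1(\theta')$, the coefficient of $\mu_j^k$ is
\[
F_j(\theta')\,e^{\lambda_js}\,g_j(t).
\]
Choosing $s$ with $F_j(\theta')\ne0$ gives $g_j(t)$. Finally, with $\theta=R_1(\varphi_*)+t$, the expansion
\[
g_j(t+k)\sim\sum_\alpha G_{j\alpha}(\theta)\,e^{(\alpha\cdot\lambda)t}\,(\mu^\alpha)^k
\]
gives every $G_{j\alpha}(\theta)$.

\emph{The error.} Fix real representatives of the values $Z(\varphi)$, and represent each true shift $Z_k$ by the real number nearest to $Z(\varphi_k)$. The true amplitudes before the pulses are $O(q^\tau)$, uniformly over the trains. Let $\delta_k$ be their distance from the amplitudes computed by (\ref{eq:rec}), so that $\delta_1=0$.

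Suppose that $\delta_k\le q^{(N+1)\tau}$. By Taylor's theorem, the errors in $Z_k$ and in the amplitudes just after the pulse are at most $C_Nq^{(N+1)\tau}$, with $C_N$ independent of $k$. The same bound holds for the error in the interval $\varphi_{k+1}-\varphi_k-Z_k$. The true interval is at least $\tau$, so $\delta_{k+1}\le C_N'q^\tau q^{(N+1)\tau}$. For $\tau$ so large that $C_N'q^\tau\le1$, the induction closes. \hfill$\square$

\section{The pulses of variable strength}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
At the strength $\varepsilon_0$ the oscillators agree to order two. Section~\ref{sec:three} gives an analytic diffeomorphism $\pi$ that conjugates the flows, preserves the phase and satisfies (\ref{eq:match}) with $n=1$. We use $\pi$ to identify neighborhoods of the two cycles.

Put $H_\varepsilon=\Theta\circ K_\varepsilon$ and $\tilde H_\varepsilon=\tilde\Theta\circ\tilde K_\varepsilon$. By assumption these functions agree at the states $\Phi^tx_1(\varphi)$ with large $t$. By Lemma~\ref{lem:uniq}(ii), they agree on a neighborhood of the cycle for all $\varepsilon$ near $\varepsilon_0$.

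The group property of $K_\varepsilon$ gives $\partial_\varepsilon H_\varepsilon=dH_\varepsilon(b)$, and likewise for the second system. Hence $dH_\varepsilon(b-\tilde b)=0$. Differentiating $k$ times in $\varepsilon$, we obtain
\[
d\bigl((L_b^k\Theta)\circ K_{\varepsilon_0}\bigr)(b-\tilde b)=0,\qquad k=0,\dots,m.
\]
By (H) and analyticity, the differentials of the $L_b^k\Theta$ form a basis on a dense open subset of the connected set $B$. Since $K_{\varepsilon_0}$ is a local diffeomorphism, it follows that $b=\tilde b$ near the cycle.

The fields $(f,\tilde f)$ and $(b,\tilde b)$ are thus tangent to the connected analytic manifold (\ref{eq:rel}) on an open subset, hence everywhere. This manifold is closed in $B\times\tilde B$. So a pair of forced solutions stays on it for as long as it stays in $B\times\tilde B$.
\end{proof}

\section{The verification of the assumptions}

We prove Theorem~\ref{thm:gen}. Parts (a) and (c) use the following observation. Let a quantity $Q$ depend on the perturbation continuously in the $C^\infty$ topology, and analytically along segments in $\mathcal P$. Suppose that arbitrarily small smooth perturbations make $Q$ nonzero. Then so does a polynomial $\eta$, by approximation. By analyticity, so does $s\eta$ for arbitrarily small $s$. Thus $Q\ne0$ is an open condition that can be reached by perturbations small in $\mathcal P$. By Baire's theorem, countably many open and dense conditions hold together on a residual set.

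\emph{(a) Generic pulses.} Let $u_1,\dots,u_k$ be a basis of one of the eigenspaces in Lemma~\ref{lem:eig}. Fix distinct phases $\varphi_1,\dots,\varphi_k$ and put $Q=\det[u_i(K\gamma(\varphi_l))]$. The function $\det[u_i(y_l)]$ is analytic and not identically zero on $B^k$, and the points $K\gamma(\varphi_l)$ can be moved independently. So $Q\ne0$ is open and dense. These countably many conditions imply (G).

For (F), fix $m$ distinct phases and let $Q$ be the determinant of the $m$ functionals $d(\Theta\circ K\circ\Phi^{\varphi_l})$ on the tangent space of $W$ at $\gamma(0)$. Since $d\Theta\ne0$, these functionals can be moved freely by changing $DK$ at the points $\gamma(\varphi_l)$. Every mode is tangent to $W$, so $Q\ne0$ implies (F).

\emph{(b) Planar systems.} Take coordinates $(y_1,y_2)$ with $b=\partial/\partial y_1$. The single multiplier is independent, and $\psi_1$ vanishes only on $\Gamma$. A nontrivial translate of $\Gamma$ is not contained in $\Gamma$. So (G) holds at every admissible $\varepsilon\ne0$.

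Let $\beta:B\to\mathbb R/\pi\mathbb Z$ be the angle of the isochrons. We claim that $L_b\beta\not\equiv0$. Otherwise each local real lift of $\beta$ is an analytic function of $y_2$ alone. Continuing it around $\Gamma$ amounts to continuing a germ along a closed path in the real line, which returns the same germ. The isochron direction would then make no net turn along $\Gamma$. But it is transversal to $\Gamma$, so it turns by $\pm2\pi$ together with the tangent. This proves the claim.

Failure of (H) means that $\nabla\Theta$ and $L_b\nabla\Theta$ are everywhere parallel, that is, $L_b\beta\equiv0$. So (H) holds. Failure of (F) at $\varepsilon$ means that $\beta(\gamma(\varphi)+\varepsilon b)=\beta(\gamma(\varphi))$ for all $\varphi$. If such strengths accumulated at an admissible one, this identity would hold on an interval of strengths. Then $L_b\beta$ would vanish on an open set, and hence on $B$, contrary to the claim.

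\emph{(c) Generic vector fields.} Controllability is an open condition, so the following arguments apply at every small $\eta$. We rescale time when the period changes.

We first make the multipliers independent. Let $A(t)$ be the map induced by $D\Phi^t(\gamma(0))$ on the quotients by the direction of $f$. A smooth perturbation $\eta b$ with $\eta|_\Gamma=0$ keeps the cycle. To first order it changes the monodromy $A(1)$ by
\[
A(1)\int_0^1\bigl[A(t)^{-1}b(\gamma(t))\bigr]\,\bigl[d\eta(\gamma(t))A(t)\bigr]\,dt .
\]
The columns in the first bracket span $\mathbb R^m$. The row in the second bracket can be any smooth function supported in $(0,1)$. So every matrix is obtained in this way, and small perturbations realize all monodromies near $A(1)$. For nonzero $\alpha\in\mathbb Z^m$, let $Q$ be the product of $\mu^\alpha-1$ over all orderings of the multipliers. This is a nonzero rational function of $A(1)$, and our observation applies.

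Next we obtain (H) at a point of the cycle. By controllability and analyticity, there is a point $x_0\in\Gamma$ at which $L_b\Theta\ne0$ and $b$ is not tangent to $\Gamma$. Choose local coordinates $(s,y_1,\dots,y_m)$ with $\Gamma=\{y=0\}$ and $b=\partial/\partial y_1$. Let $\zeta$ be $\sum_{k=1}^my_1^ky_k$ times a cutoff that equals one near $x_0$, and put
\[
\Theta'=\Theta+\delta\zeta,\qquad \eta=-\delta\,L_f\zeta\,/\,L_b\Theta' .
\]
Then $\eta$ vanishes on $\Gamma$ and $L_{f+\eta b}\Theta'=1$. So $\Theta'$ is the phase of the perturbed system near $\Gamma$. At $x_0$ we have $d\zeta=0$, and $d(L_b^k\zeta)$ is a nonzero multiple of $dy_k$ for $1\le k\le m$. The determinant in (H) at $x_0$ is therefore a polynomial in $\delta$ with a nonzero coefficient of $\delta^m$. It is nonzero for all small $\delta\ne0$. The jets of the phase along the cycle depend continuously on the vector field and analytically on an analytic parameter. So our observation applies to this determinant, evaluated where the cycle crosses a fixed transversal through $x_0$.

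Now suppose that the multipliers are independent and that (H) holds at a point $\gamma(\theta)$. We have $\partial_\varepsilon G_j(\varphi)|_{\varepsilon=0}=L_b\psi_j(\gamma(\varphi))$, which is not identically zero by controllability. For each of the $m$ modes $v$,
\[
\partial_\varepsilon^kF_v(\theta)\big|_{\varepsilon=0}=d(L_b^k\Theta)(\gamma(\theta))\,D\Phi^\theta(\gamma(0))\,v,
\]
which is nonzero for some $k$ by (H). Thus the $2m$ functions $G_j(\varphi)$ and $e^{-\lambda_j\varphi}F_{v_j}(\varphi)$ are analytic in $(\varphi,\varepsilon)$ and not identically zero on the connected set $\Omega$. Each of them vanishes on a whole circle $\mathbb T\times\{\varepsilon\}\subset\Omega$ only for isolated $\varepsilon$. Together with Lemma~\ref{lem:eig}, this gives (F) and (G) at the remaining strengths. \hfill$\square$

\section{The neuron models}

We prove the Corollary. The first step locates complex poles, as Fefferman \cite{Fefferman} did for feedforward networks.

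The map $\pi$ of Theorem~\ref{thm:two} preserves $\partial/\partial V$. On a small box it therefore has the form $\pi(V,w)=(V+c(w),h(w))$, where $h$ is a local diffeomorphism. Since $\pi$ conjugates the vector fields,
\begin{equation}
\sum_j\partial_jh_i(w)\,\bigl(\tilde a_j(V)-\tilde r_j(V)w_j\bigr)=a_i(V+c(w))-r_i(V+c(w))\,h_i(w).\label{eq:gate}
\end{equation}
This identity extends meromorphically to all complex $V$. Let $V_*$ be a pole of some $a_i$ or $r_i$. It is a pole of $a_i-sr_i$ for all but at most one $s$. So for a dense set of $w$, the point $V_*-c(w)$ lies in the closed discrete set of poles of the $\tilde a_j$ and $\tilde r_j$. Hence $c$ is constant, and after a shift of $V$ it is zero.

Fix $i$. Evaluating (\ref{eq:gate}) at two points with different values of $h_i$ shows that
\[
a_i=\sum_j(A_j\tilde a_j+A_j'\tilde r_j),\qquad r_i=\sum_j(B_j\tilde a_j+B_j'\tilde r_j)
\]
with constant coefficients. By the linear independence of the rates, (\ref{eq:gate}) becomes
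\[
\partial_jh_i=A_j-B_jh_i,\qquad -w_j\,\partial_jh_i=A_j'-B_j'h_i .
\]
Take $j$ with $\partial_jh_i\not\equiv0$. Eliminating the derivative gives $(B_jw_j+B_j')h_i=A_jw_j+A_j'$. The factor on the left is not identically zero, since otherwise $A_j=B_j=0$. So $h_i$ is a nonconstant rational function of $w_j$ alone. Such a function solves the first equation only if $B_j=0$, and then it is affine. Since $h$ is invertible, $i\mapsto j$ is a permutation. By analyticity, $\pi$ has this affine form on a whole neighborhood of the cycle. This proves the first assertion.

The second assertion is Theorem~\ref{thm:gen}(b). For the third we check controllability. If it fails, the adjoint variational equation has a nonzero solution $\xi(t)$ whose $V$-component vanishes identically. Then
\[
\dot\xi_i=r_i(V)\xi_i,\qquad \sum_i\xi_i\,\bigl(a_i'(V)-r_i'(V)w_i\bigr)=0
\]
along the cycle. Over one period the $i$th term of the sum is multiplied by the exponential of the average of $r_i$. These factors are distinct, so each term vanishes separately. Thus $a_i'(V)=r_i'(V)w_i$ on $\Gamma$ for some $i$.

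The voltage is not constant on $\Gamma$, since otherwise the gates would be constant too. If $r_i'\equiv0$, then both $a_i$ and $r_i$ are constant, contrary to their independence. Otherwise $w_i=g(V)$ on $\Gamma$, where $g=a_i'/r_i'$, and so $g'(V)\dot V=a_i(V)-r_i(V)g(V)$. Almost every voltage in the range of the cycle is crossed with both signs of $\dot V$. Hence $g$ is constant and $a_i=gr_i$, which again contradicts independence. So the variational equation is controllable, and Theorem~\ref{thm:gen}(c) applies. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Winfree} A. T. Winfree, \emph{The Geometry of Biological Time}, 2nd ed. (Springer, 2001).
\bibitem{KYSN} V. Klinshov, S. Yanchuk, A. Stephan, and V. Nekorkin, Phase response function for oscillators with strong forcing or coupling, arXiv:1703.05611.
\bibitem{KBP} G. P. Krishnan, M. Bazhenov, and A. Pikovsky, Multi-pulse phase resetting curves, arXiv:1306.1010.
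\bibitem{CGH} O. Castej\'on, A. Guillamon, and G. Huguet, J. Math. Neurosci. \textbf{3}, 13 (2013).
\bibitem{WM} D. Wilson and J. Moehlis, Phys. Rev. E \textbf{94}, 052213 (2016).
\bibitem{KR} M. D. Kvalheim and S. Revzen, Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits, arXiv:1911.11996.
\bibitem{CMR} R. Cestnik, E. T. K. Mau, and M. Rosenblum, Inferring oscillator's phase and amplitude response from a scalar signal exploiting test stimulation, arXiv:2206.09173.
\bibitem{Wilson} D. Wilson, Data-driven inference of high-accuracy isostable-based dynamical models in response to external inputs, arXiv:2102.04526.
\bibitem{Sussmann} H. J. Sussmann, Math. Systems Theory \textbf{10}, 263 (1977).
\bibitem{Moore} E. F. Moore, Gedanken-experiments on sequential machines, in \emph{Automata Studies} (Princeton University Press, 1956).
\bibitem{Sontag} E. D. Sontag, \emph{Polynomial Response Maps} (Springer, 1979).
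\bibitem{SWM} E. D. Sontag, Y. Wang, and A. Megretski, Input classes for identification of bilinear systems, arXiv:math/0610633.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832.
\bibitem{Guckenheimer} J. Guckenheimer, J. Math. Biol. \textbf{1}, 259 (1975).
\bibitem{CFL} X. Cabr\'e, E. Fontich, and R. de la Llave, J. Differential Equations \textbf{218}, 444 (2005).
\bibitem{Chow} T. S. Chow, IEEE Trans. Softw. Eng. \textbf{4}, 178 (1978).
\bibitem{ABR} E. Amerik, F. Bogomolov, and M. Rovinsky, Compositio Math. \textbf{147}, 1819 (2011).
\bibitem{Aeyels} D. Aeyels, SIAM J. Control Optim. \textbf{19}, 595 (1981).
\bibitem{Takens} F. Takens, Detecting strange attractors in turbulence, in Lecture Notes in Math. \textbf{898} (Springer, 1981).
\bibitem{Whitney} H. Whitney, Trans. Amer. Math. Soc. \textbf{36}, 63 (1934).
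\bibitem{Frisch} J. Frisch, Invent. Math. \textbf{4}, 118 (1967).
\bibitem{Fefferman} C. Fefferman, Rev. Mat. Iberoamericana \textbf{10}, 507 (1994).
\end{thebibliography}

\end{document}
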